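# Learning to Explore Can Be a Concave Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Kveton et al. (2020) tune bandit policies by gradient ascent on the Bayes reward. They prove that this objective is concave for two-armed explore-then-commit, which has a single parameter, and leave other cases open. We show that concavity is compatible with adaptive, near-optimal exploration in any dimension. We consider multi-armed bandits with Bernoulli or Gaussian rewards and means in $[0,1]$, and Gaussian linear bandits whose actions and parameters lie in the Euclidean unit ball. For both, we construct a policy class with polynomially many parameters whose exact $n$-round Bayes reward is concave under *every* prior. Projected gradient ascent optimizes these classes from any starting point, using polynomially many simulated episodes. The learned policy competes with the best subset of arms or the best subspace. In the linear case with a log-concave prior, its Bayes regret is $\tilde O(R^*+\sqrt n)$, where $R^*$ is that of the Bayes optimal policy.

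## 1. Introduction

In a *stochastic bandit*, an agent repeatedly takes actions whose mean rewards it must learn by trying them. How it should explore depends on which problem instances are likely. If only a few arms are ever good, or if all instances lie near a subspace, then most of the exploration done by a general-purpose algorithm is wasted.

Kveton et al. (2020), building on Boutilier et al. (2020), propose to learn such structure directly. Their algorithm GradBand runs a parameterized policy on instances sampled from an unknown prior and follows the gradient of its *Bayes reward*. In their experiments, it learns to ignore useless arms and finds relevant subspaces. Their optimization theory is much narrower. It covers the exploration length of explore-then-commit with two arms, possibly repeated across contexts. They ask where else the Bayes reward is concave.

There are reasons to expect few useful examples. The parameters of an adaptive policy determine its data, which determine its later actions. Concavity already fails for explore-then-commit with many arms. Mixing fixed policies restores it, but can require exponentially many parameters.

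We show that concavity costs only logarithmic factors in regret, both for learning a set of arms and for learning a subspace. The concave objective is the Bayes reward itself, at the given horizon, with no added regularizer. For linear bandits on the ball, we also prove a matching lower bound for every log-concave prior. Gradient ascent thus comes within logarithmic factors of Bayes optimality, up to an additive $\tilde O(\sqrt n)$, without knowing the prior.

The main idea is to reverse the usual order of design. We first choose the *expected sum of actions*, as a function of the instance, so that its reward is concave. We then build an adaptive policy with that expectation. This is possible because the prescribed sum leaves enough room for the exploration needed to estimate it.

Section 2 gives the setting and Section 3 states the results. Section 4 describes the general construction, which Sections 5 and 6 apply to multi-armed and linear bandits. Sections 7 and 8 cover related work and conclusions. The main proofs are in the appendices.

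## 2. Problem Setting

Let $n,d\ge2$. In round $t\in[n]$, the agent takes an action $a_t\in\mathbb R^d$ and observes a reward $Y_t$ with mean $\theta\cdot a_t$, where $\theta\in\Theta$ is the *problem instance*. We study two models.

- **Multi-armed bandit.** The actions are the basis vectors $e_1,\dots,e_d$, and $\Theta=[0,1]^d$. Rewards are either all Bernoulli or all Gaussian with unit variance.
- **Linear bandit.** The action set and $\Theta$ are both the Euclidean unit ball. Rewards are Gaussian with unit variance.

The expected $n$-round reward of a policy $\pi$ is $r(\theta;\pi)$. For a prior $\mathcal P$ on $\Theta$, the *Bayes reward* and *Bayes regret* are
$$r(\mathcal P;\pi)=\mathbb E_{\theta\sim\mathcal P}\,r(\theta;\pi),\qquad R(\mathcal P;\pi)=n\,\mathbb E\max_a\theta\cdot a-r(\mathcal P;\pi).$$
Let $R^*(\mathcal P)=\inf_\pi R(\mathcal P;\pi)$, where the infimum is over all policies.

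We write $\Pi_U$ for the orthogonal projection on a subspace $U$, and $\|g\|_\Sigma^2=g^\top\Sigma g$. The letter $C$ and the notation $O(\cdot)$ involve only absolute constants. The notation $\tilde O$ hides powers of $\log(nd)$, and $\mathrm{poly}$ stands for $(nd)^{O(1)}$.

## 3. Bandit Policy Optimization

### 3.1 Two Designs That Fail

*Explore-then-commit is not concave with many arms.* Take Gaussian rewards, $\theta=e_1$, $n=d^2$ and $m=\lfloor\log d\rfloor$. After $h$ pulls per arm, the policy commits correctly when $\sqrt h+Z_1>\max_{i>1}Z_i$, for independent standard normals $Z_i$. The maximum is asymptotic to $\sqrt{2\log d}$. As $d\to\infty$, the rewards per round at $h=1,m,4m$ tend to $0,0,1$. This contradicts concavity.

*Mixtures of fixed policies are too large.* In the linear bandit, let $\theta$ be uniform on the sphere, and let $\bar a$ be the average action of some policy. If rewards were pure noise, we would have $\mathbb P(\theta\cdot\bar a\ge1/4)\le e^{-d/32}$. The likelihood ratio has second moment at most $e^n$, so the true probability is at most $e^{n/2-d/64}$. Regret below $n/2$ on an instance requires this event to have probability at least $1/3$ there. So for $n\le d/64$, a mixture class that can attain such regret on each single instance needs $e^{d/128}/3$ components.

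### 3.2 Theory

The following classes depend only on $n$ and $d$.

**Theorem 1.** *In the multi-armed bandit, there is a differentiable policy class $(\pi_w)_{w\in\mathcal W}$, with $\mathcal W$ compact, convex and of dimension $O(d\log n)$, such that for every prior $\mathcal P$ on $[0,1]^d$ the Bayes reward $r(\mathcal P;\pi_w)$ is concave in $w$, and*
$$\min_wR(\mathcal P;\pi_w)\le\min_{\emptyset\ne S\subseteq[d]}\Big\{n\,\mathbb E\big[\max_i\theta_i-\max_{i\in S}\theta_i\big]+\tilde O\big(\sqrt{|S|n}\big)\Big\}.$$

**Theorem 2.** *In the linear bandit, there is a differentiable policy class $(\pi_w)_{w\in\mathcal W}$, with $\mathcal W$ compact, convex and of dimension $O(d^2\log d)$, such that for every prior $\mathcal P$ on the unit ball the Bayes reward $r(\mathcal P;\pi_w)$ is concave in $w$, and*
$$\min_wR(\mathcal P;\pi_w)\le\min_{\text{subspaces }U}\Big\{n\,\mathbb E\big[\|\theta\|-\|\Pi_U\theta\|\big]+\tilde O\big((1+\dim U)\sqrt n\big)\Big\}.$$

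Up to logarithms, the last terms are the minimax rates with $|S|\ge2$ arms and in dimension $\dim U\ge2$. Neither the structure nor its size has to be supplied.

In both classes, $w$ affects the policy only through a random seed $\xi$ with a known density $\varphi_w$. Hence
$$\hat g=\Big(\sum_{t=1}^nY_t\Big)\nabla_w\log\varphi_w(\xi)$$
is an unbiased reward gradient, analogous to the Thompson sampling gradient of Kveton et al. (2020). We run GradBand with this estimate and one sampled instance per iteration. We project each iterate on $\mathcal W$ and return the average iterate $\bar w$.

**Theorem 3.** *For either class, every prior on $\Theta$ and every initial point, $L=\mathrm{poly}/\varepsilon^2$ iterations with a prior-independent learning rate give $\mathbb E\,R(\mathcal P;\pi_{\bar w})\le\min_wR(\mathcal P;\pi_w)+\varepsilon$.*

These theorems are proved in Appendix D. The next one compares the learned policy to all policies. It covers, for example, uniform priors on convex sets and Gaussians of any mean and covariance conditioned on the ball.

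**Theorem 4.** *In the linear bandit, let $\mathcal P$ be a log-concave prior on the unit ball. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of its covariance, let $s_0^2=\mathbb E\|\theta\|^2>0$, and let*
$$\Psi=\sum_{j=1}^d\min\{\sqrt n,\ n\lambda_j/s_0\}.$$
*Then $\min_wR(\mathcal P;\pi_w)=\tilde O(\Psi+\sqrt n)$ and $\Psi=\tilde O(R^*(\mathcal P)+\sqrt n)$. Consequently, after polynomially many iterations,*
$$\mathbb E\,R(\mathcal P;\pi_{\bar w})=\tilde O\big(R^*(\mathcal P)+\sqrt n\big).$$

The proof is in Appendix E.

## 4. Prescribing the Expected Reward

Let $\Lambda=\lceil C_0\log(nd)\rceil$, where the absolute constant $C_0\ge1$ is chosen last. Until then, no other constant depends on it. A quantity is *negligible* if it is at most $\mathrm{poly}\cdot e^{-\Lambda/2}$. An event is *likely* if it fails with probability at most $\mathrm{poly}\cdot e^{-\Lambda}$.

We assume $n\ge C\Lambda^5$ for a large constant $C$. Otherwise the regret bounds are trivial and a single fixed policy suffices. We set $N=n-3$ and $J=\Lambda$.

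### 4.1 Estimating the Target

Suppose that we want the expected sum of $N$ actions to be $Nf(\omega)$, where $\omega$ is a function of the unknown instance. We first explore and compute an estimate $F$ of $f(\omega)$. We then choose the remaining actions so that *all* actions, including the exploratory ones, sum to $NF$. The details of exploration then cancel from the expected reward.

The estimate must be almost unbiased. Given independent unbiased estimates $\omega_0,\dots,\omega_J$ of $\omega$, we use
$$F=\sum_{j=0}^J\frac1{j!}D^jf(\omega_0)[\omega_1-\omega_0,\dots,\omega_j-\omega_0].\tag{1}$$
Since $J=O(\log(nd))$, the $2^{O(J)}$ overhead of computing these directional derivatives is polynomial.

**Lemma 5.** *Let $f$ be a holomorphic map between finite-dimensional complex normed spaces, with $\|f\|\le M$ on the open unit ball around $\omega$. Fix $\omega_0$ with $\|\omega_0-\omega\|\le\delta\le1/50$. Let $\omega_1,\dots,\omega_J$ be independent with mean $\omega$, and suppose that $\mathbb E\|\omega_j-\omega\|^2\le V^2$ and $\mathbb P(\|\omega_j-\omega\|>\delta)\le\zeta$. On the event $\mathcal E$ that all $\|\omega_j-\omega\|\le\delta$,*
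$$\|F-f(\omega)\|=O(M\delta),\qquad\|F-f(\omega_1)\|=O(M\delta^2).$$
*Moreover, $\|\mathbb E[F\mathbb 1_{\mathcal E}]-f(\omega)\|=O\big(M(4^{-J}+V\sqrt\zeta+J\zeta)\big)$.*

The lemma is proved in Appendix A.

### 4.2 Policy Class

Sections 5 and 6 each define an $N$-round routine. It has a *budget* $k$ from a set $\mathcal K$ of powers of two, and a parameter in a convex set $\mathcal V_k$. The policy parameters are $w=(p_k,X_k)_{k\in\mathcal K}$, and $\mathcal W$ is the convex set given by
$$\sum_kp_k=1,\qquad p_k\ge\frac1{n|\mathcal K|},\qquad X_k\in p_k\mathcal V_k.$$
Policy $\pi_w$ draws $k\sim p$ and runs the routine with parameter $X_k/p_k$.

The last three rounds supply curvature that absorbs the remaining bias. The policy draws a sign $\sigma$ with mean $h(w)=-\|w\|^2/(4d)\in[-1/2,0]$, and independent uniform $i,j\in[d]$.

- In the multi-armed bandit, it pulls $i$ and $j$. It then pulls the one with the higher observed reward if $\sigma=1$, and the other one if $\sigma=-1$. Ties are broken at random.
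- In the linear bandit, it plays $e_i$ and observes $Y$. It then plays $\sigma\operatorname{sign}(Y)e_i$, and finally $0$.

## 5. Concave Multi-Armed Bandit Algorithm

Our first routine, FlowElim, has as its parameter a probability vector $v$ on the arms. The set $\mathcal V_k$ consists of those with all $v_i\ge1/(2d)$. Let $\beta=\sqrt{N/(C_1k\Lambda^4)}$ for a large constant $C_1$, and let $\mathcal K$ contain the powers of two for which $\beta\ge1$.

The routine fills $k$ *slots* with arms $i_1,\dots,i_k$ drawn independently from $v$. It treats the slots as separate arms, with means $\mu_j=\theta_{i_j}$. Its target is the average allocation of noiseless exponential weights,
$$f_j(\mu)=\int_0^1\frac{e^{t\beta\mu_j}}{\sum_le^{t\beta\mu_l}}\,dt.$$

1. For $\epsilon=1,\frac12,\frac14,\dots$, as long as $\epsilon\ge1/\beta$, pull each surviving slot $32\Lambda/\epsilon^2$ times. Eliminate the slots whose average in this phase trails the best one by more than $\epsilon$. Let $\hat D_j$ be the last $\epsilon$ at which slot $j$ is pulled.
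2. Form $J+1$ estimates of $\mu$. Each averages $\lceil C\Lambda^3/\hat D_j^2\rceil$ fresh pulls of every slot $j$. Compute $F$ by (1).
3. Let $N_j$ be the number of pulls of slot $j$ so far. In each remaining round, pull slot $j$ with probability $(NF_j-N_j)/(N-\sum_lN_l)$. If any of these numbers is negative, pull a uniform slot instead.

**Lemma 6.** *For all $\theta\in\Theta$ and $v\in\mathcal V_k$, the expected sum of actions of FlowElim is within a negligible distance of $A_k^\circ=N\,\mathbb E\sum_jf_j(\mu)e_{i_j}$. The target reward*
$$\theta\cdot A^\circ_k=\frac N\beta\,\mathbb E\log\Big(\frac1k\sum_{j=1}^ke^{\beta\mu_j}\Big)$$
*is concave in $v$, and is at least $N\,\mathbb E\max_j\mu_j-\tilde O(\sqrt{kn})$.*

The lemma is proved in Appendix B. The key point is that the target gives a slot with gap $\Delta\ge1/\beta$ at least $N/(2k\beta\Delta)$ pulls, which exceeds the $\tilde O(\Delta^{-2})$ pulls needed to estimate it.

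## 6. Concave Linear Bandit Algorithm

Our second routine, FlowLin, has as its parameter an exploration covariance in
$$\mathcal V_k=\{\Sigma:\ I/(2d)\preceq\Sigma\preceq I,\ \operatorname{tr}\Sigma\le k\}.$$
It plays the role of the learned projection of Kveton et al. (2020).

Let $T$ be the largest power of two with $2T+4T(J+1)\le N/4$. For large constants $C_2$ and $C_3$, chosen in this order, set
$$b(m)=C_2\Lambda^2k/\sqrt m,\qquad b=b(T),\qquad c=C_3b.$$
Let $\mathcal K$ contain the powers of two $k\le2d$ for which $c\le1$. The unknown is $\omega=(x,z)$, where $x=\Sigma\theta$ and $z=\theta^\top(\Sigma-\Sigma^2)\theta\ge0$. The target is
$$f(x,z)=\frac{x}{c+\sqrt{x\cdot x+z+c^2}}.$$

All exploration is done by *probes*. Fix a unit vector $e$ and $0<\gamma^2\le1/2$. To probe a vector $u$, let $u^\perp=u-(u\cdot e)e$ and play the two unit actions $\sqrt{1-\gamma^2}\,e\pm\gamma u^\perp/\|u^\perp\|$. From their rewards $Y_\pm$, return
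$$\|u^\perp\|\frac{Y_+-Y_-}{2\gamma}+(u\cdot e)\frac{Y_++Y_-}{2\sqrt{1-\gamma^2}}.$$
This is $\theta\cdot u$ plus Gaussian noise of variance at most $\|u\|^2/\gamma^2$. Almost surely, no denominator below vanishes. A *block* of size $m$ probes $m$ fresh vectors $u_t\sim\mathcal N(0,\Sigma)$ and returns $\hat x=\frac1m\sum_tu_t\operatorname{probe}(u_t)$.

1. Run blocks of sizes $m=1,2,4,\dots,T/2$. The first uses $e=\pm e_1$ with a random sign and $\gamma^2=1/2$. Each later block uses $e=\hat x/\|\hat x\|$ and $\gamma^2=\min\{1/2,\,b(m)/\|\hat x\|\}$, where $\hat x$ is the previous output.
2. Fix $(e,\gamma)$ by the same rule with $m=T$. Then repeat the following $J+1$ times. Run a block of size $T$ to get $\hat x$. Let $\hat\Sigma$ be the average of $uu^\top$ over $T$ further draws from $\mathcal N(0,\Sigma)$. Let $\hat z$ be the average of $T$ probes of $y=(I-\hat\Sigma)\hat x$. Compute $F$ by (1) from the pairs $(\hat x,\hat z)$.
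3. Suppose that $\nu N$ rounds have been used, with average action $\bar a$. Note that $\nu\le1/4$. In each remaining round, play $(F-\nu\bar a)/(1-\nu)$. If this is undefined or outside the ball, play $0$.

**Lemma 7.** *For all $\theta\in\Theta$ and $\Sigma\in\mathcal V_k$, the expected sum of actions of FlowLin is within a negligible distance of $A_k^\circ=Nf(x,z)$. The target reward*
$$\theta\cdot A_k^\circ=N\Big(\sqrt{\theta^\top\Sigma\theta+c^2}-c\Big)$$
*is concave in $\Sigma$, and lies between $N\|\theta\|_\Sigma-\tilde O(k\sqrt n)$ and $N\|\theta\|_\Sigma$.*

The lemma is proved in Appendix C. Its upper bound shows that GradBand recovers the subspace. Let $\bar\Sigma=\sum_kX_k$. By Jensen's inequality, the regret on $\theta$ is at least
$$n(\|\theta\|-\|\theta\|_{\bar\Sigma})-O(1)\ge\tfrac n2\,\theta^\top(I-\bar\Sigma)\theta-O(1).$$
So if the prior is supported on a subspace of dimension $m\ge1$, Theorems 2 and 3 with $\varepsilon=1$ give $\mathbb E\,\theta^\top(I-\bar\Sigma)\theta=\tilde O(m/\sqrt n)$ for the learned matrix.

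## 7. Related Work

The closest results are Theorems 1 and 2 of Kveton et al. (2020), on two-armed explore-then-commit. General convergence results for policy gradients (Agarwal et al., 2021; Bhandari and Russo, 2024) rely on state coverage and on tabular or suitably closed policy classes. These conditions are hard to meet when the states are histories. Lattimore (2026) analyzes policy gradient as an algorithm within one bandit instance, which is a different problem. Abbe et al. (2021) emulate learning algorithms by gradient descent from a designed initialization, and do not obtain a concave objective.

Shared structure can also be learned by dedicated estimators. Azizi et al. (2022) do so for small sets of optimal arms, and Yang et al. (2021) and Duong et al. (2026) for subspaces. The benefit of such structure is thus known. Our contribution is to obtain it by concave maximization of the Bayes reward. Kveton et al. (2021) and Simchowitz et al. (2021) learn the prior and pass it to a Bayesian algorithm. Rusmevichientong and Tsitsiklis (2010) prove the $d\sqrt n$ Bayes lower bound on the sphere for an isotropic Gaussian prior, and Zhu et al. (2026) bound the burn-in cost of Gaussian priors from below. Theorem 4 treats all log-concave priors on the ball.

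We borrow several ideas. Dughmi et al. (2011) design randomized rounding so that its expected value is concave, which suggested our slots. Dughmi et al. (2017) implement exponential weights of unknown means exactly, from samples and without a regret constraint. The telescoping reward of continuous-time exponential weights is classical (Sorin, 2009). Estimator (1) is a known tool for smooth functionals (Nemirovski, 2000; Koltchinskii and Li, 2023). Step 1 of FlowElim is phased elimination (Auer and Ortner, 2010), and the set $\mathcal V_k$ in Section 6 is the usual convex relaxation of projections (Warmuth and Kuzmin, 2008).

## 8. Conclusions

We have shown that an adaptive bandit policy can have an exactly concave Bayes reward and still exploit unknown structure at nearly the optimal rate. This gives global, polynomial guarantees for GradBand in multi-armed bandits and in linear bandits on the ball.

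Our classes are designed for this purpose. We do not claim concavity for SoftElim or Thompson sampling, and we have not optimized the polynomial or logarithmic factors. The linear construction uses the curvature of the ball. General action sets, including the finite-armed contextual model of Kveton et al. (2020), remain open.

## Appendix A. Proof of Lemma 5

Let $B_j=D^jf(\omega_0)/j!$. Cauchy's estimate at radius $1/2$ gives $\|B_j[g,\dots,g]\|\le M2^j\|g\|^j$. By polarization, the multilinear norm of $B_j$ is at most $M2^jj^j/j!\le M(2e)^j$.

On $\mathcal E$, all arguments in (1) have norm at most $2\delta$. So the $j$-th term has norm at most $M(4e\delta)^j$, where $4e\delta<1/4$. The same bound holds for the Taylor series of $f(\omega)$ and $f(\omega_1)$ around $\omega_0$. The first series shares its constant term with $F$, and the second also shares its linear term. This proves the first two claims.

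Let $\tilde\omega_j=\omega_j$ if $\|\omega_j-\omega\|\le\delta$, and $\tilde\omega_j=\omega$ otherwise. Define $\tilde F$ from these variables. Then $\|\tilde F\|\le2M$, and $\tilde F=F$ on $\mathcal E$. By the Cauchy–Schwarz inequality, $\|\mathbb E\tilde\omega_j-\omega\|\le V\sqrt\zeta$. By independence,
$$\mathbb E\tilde F=\sum_{j\le J}B_j[\mathbb E\tilde\omega_1-\omega_0,\dots,\mathbb E\tilde\omega_j-\omega_0].$$
Replacing the means by $\omega$ one at a time changes this by at most $\sum_jjM(2e)^j(2\delta)^{j-1}V\sqrt\zeta=O(MV\sqrt\zeta)$. What remains is the Taylor polynomial for $f(\omega)$, whose error is at most $M4^{-J}$. Finally, $\mathbb P(\mathcal E^c)\le J\zeta$. ∎

## Appendix B. Analysis of FlowElim

### B.1 Target Reward

The derivative of $\log\sum_je^{t\beta\mu_j}$ in $t$ is $\beta$ times the softmax average of $\mu$. Integrating gives
$$\mu\cdot f(\mu)=\frac1\beta\log\Big(\frac1k\sum_je^{\beta\mu_j}\Big)\ge\max_j\mu_j-\frac{\log k}\beta.$$
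This proves the formula and the lower bound in Lemma 6. From $\log y=\int_0^\infty(e^{-t}-e^{-ty})\,dt/t$ and the independence of the slots,
$$\theta\cdot A_k^\circ=\frac N\beta\int_0^\infty\Big[e^{-t}-\Big(\sum_iv_i\exp(-te^{\beta\theta_i}/k)\Big)^k\Big]\frac{dt}t.$$
The integrand is concave in $v$, and so is the integral.

### B.2 Complex Bound

Fix the slots. Let $\mu^*=\max_j\mu_j$, $\Delta_j=\mu^*-\mu_j$ and $D_j=\Delta_j+1/\beta$. Let $Z(t)=\sum_le^{-t\beta\Delta_l}\in[1,k]$. Since $(1-e^{-y})/y\ge1/(1+y)$,
$$f_j(\mu)\ge\frac1{k\beta D_j}.\tag{2}$$

Let $H=2\log(20k)$, and let $\mu'\in\mathbb C^k$ satisfy $|\mu'_l-\mu_l|<D_l/(2H)$ for all $l$. Write $E_l=e^{t\beta(\mu'_l-\mu^*)}$. There are two cases.

- If $t\beta D_l\le H$, the exponent is perturbed by at most $1/2$. So $\operatorname{Re}E_l\ge\frac12e^{-t\beta\Delta_l}$ and $|E_l|\le2e^{-t\beta\Delta_l}$.
- Otherwise, both $|E_l|$ and $e^{-t\beta\Delta_l}$ are at most $e^{1-t\beta D_l/2}\le0.14/k$.

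Hence $\operatorname{Re}\sum_lE_l\ge(Z(t)-0.14)/2-0.14\ge Z(t)/4$, and $f$ is holomorphic on this region. Using (2),
$$|f_j(\mu')|\le8f_j(\mu)+4\int_{H/(\beta D_j)}^\infty e^{1-t\beta D_j/2}\,dt\le10f_j(\mu).$$
So Lemma 5 applies with $M=10$, input norm $\max_j2H|g_j|/D_j$, and output norm $\max_j|g_j|/f_j(\mu)$. Fix an absolute constant $\delta$ so small that the lemma gives $F_j\ge f_j(\mu)/2$ on $\mathcal E$.

### B.3 Feasibility

It is likely that all averages in step 1 are within $\epsilon/4$ of their means. Then a best slot is never eliminated. A slot eliminated at $\epsilon$ has $\Delta_j\ge\epsilon/2$, and a survivor has $\Delta_j\le3\epsilon/2$. The last $\epsilon$ lies in $[1/\beta,2/\beta)$. Together, these facts give $D_j/4\le\hat D_j\le2D_j$.

Condition on such an outcome. The estimates in step 2 are independent and unbiased, with $V\le\mathrm{poly}$. Since $H=O(\Lambda)$, it is likely that all of them are within $\delta$ of $\mu$ in the input norm.

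We always have $N_j\le C\Lambda^4/\hat D_j^2\le C\Lambda^4\beta^2$. So steps 1 and 2 take fewer than $N$ rounds when $C_1$ is large. On the likely event, $D_j\ge1/\beta$ and (2) give
$$N_j\le\frac{16C\Lambda^4\beta}{D_j}\le\frac N{2k\beta D_j}\le NF_j.$$
Also $\sum_jF_j=1$, because $\sum_jf_j\equiv1$. Thus step 3 uses a probability vector, and the conditional expected number of pulls of slot $j$ over all $N$ rounds is exactly $NF_j$.

We now apply the last claim of Lemma 5, conditionally on step 1 and $\omega_0$. The failure events contribute a negligible amount, because there are only $N$ pulls. Averaging over the slots proves Lemma 6. ∎

## Appendix C. Analysis of FlowLin

### C.1 Sketch

Since $\theta\cdot x=\|x\|^2+z=\theta^\top\Sigma\theta$ and $Nc=\tilde O(k\sqrt n)$, the claims about the target reward are immediate. It remains to bound the bias and show that the action in step 3 is feasible.

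Let $s=\sqrt{\theta^\top\Sigma\theta+c^2}$, so that $b\le c\le s\le\sqrt2$. The target lies inside the ball by a margin of order at least $c/s$. The estimates have relative error $\sqrt{b/s}$, which can be much larger. We show that only the *square* of this error pushes the action outward. The constants in $O(\cdot)$ below do not depend on $C_3$.

### C.2 Estimates

Let $\hat\Sigma$ average $uu^\top$ over $m$ draws. For fixed vectors $g,g'$, it is likely that
$$\|(\hat\Sigma-\Sigma)g\|\le C\Lambda\|g\|_\Sigma\sqrt{k/m},\qquad|g'\cdot(\hat\Sigma-\Sigma)g|\le C\Lambda\|g\|_\Sigma\|g'\|_\Sigma/\sqrt m.\tag{3}$$
To see this, write $u_t=\chi_t\Sigma g/\|g\|_\Sigma+u_t'$, where $\chi_t$ is standard normal and $u'_t$ is an independent Gaussian with covariance at most $\Sigma$. Then
$$(\hat\Sigma-\Sigma)g=\Big(\frac1m\sum_t\chi_t^2-1\Big)\Sigma g+\frac{\|g\|_\Sigma}m\sum_t\chi_tu_t',$$
and chi-squared and Gaussian tail bounds give (3).

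In a block of size $m$, it is likely that all $\|u_t\|^2\le C\Lambda k$ and $(g\cdot u_t)^2\le C\Lambda\|g\|_\Sigma^2$. Given the $u_t$, the reward noise adds to $\hat x$ a Gaussian vector with covariance at most $(m\gamma)^{-2}\sum_t\|u_t\|^2u_tu_t^\top$. Let $\eta=b(m)/\gamma$. For large $C_2$, these facts and (3) make it likely that
$$\|\hat x-x\|\le\eta,\qquad|g\cdot(\hat x-x)|\le\eta\|g\|_\Sigma.\tag{4}$$
From now on, we work on these likely events.

We claim that every block satisfies
$$\eta^2\le4b(m)\big(\|x\|+b(m)\big).\tag{5}$$
This holds for the first block. For later ones, $\eta^2=\max\{2b(m)^2,\ b(m)\|\hat x_{\rm prev}\|\}$. By induction and $b(m/2)=\sqrt2\,b(m)$, we have $\|\hat x_{\rm prev}\|\le(1+\sqrt8)(\|x\|+b(m))$, which proves (5). In step 2 it follows that $\eta=O(\sqrt{bs})$, $\|\hat x\|=O(s)$ and $\gamma\ge1/\mathrm{poly}$.

Now consider $\hat z$. Let $g=(I-\Sigma)\theta$. Since $0\preceq\Sigma\preceq I$, we have $g\cdot x=z$, $\|g\|_\Sigma^2\le z$ and $\|(I-\Sigma)x\|^2\le z$. Also
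$$\theta\cdot y-z=g\cdot(\hat x-x)+\theta\cdot(\Sigma-\hat\Sigma)\hat x.$$
As $\hat\Sigma$ is independent of $\hat x$, (3) and (4) give
$$|\theta\cdot y-z|\le\eta\sqrt z+b\|\hat x\|,\qquad\|y\|\le\sqrt z+\eta+b\|\hat x\|=\sqrt z+O(\sqrt{bs}).$$
It is likely that the averaged probe noise is at most $\eta\|y\|$. Therefore $|\hat z-z|=O(\sqrt{bsz}+bs)$. Using $z\le s^2$ for the second bound below, and minimizing over $z\ge0$ for the third, we get
$$\|\hat x-x\|=O\big(s\sqrt{b/s}\big),\qquad|\hat z-z|=O\big(s^2\sqrt{b/s}\big),\qquad\hat z\ge-O(bs).\tag{6}$$

### C.3 Exploratory Actions

Suppose that $x\ne0$, and let $e^*=x/\|x\|$. The two actions of a probe average to $\sqrt{1-\gamma^2}\,e$. With the parameters for size $m$,
$$1-\sqrt{1-\gamma^2}\,e^*\cdot e\le\gamma^2+\tfrac12\|e-e^*\|^2=O\big(b(m)/\|x\|\big).$$
The last bound is trivial if $\|x\|\le100b(m)$, which includes the first block. Otherwise, (5) gives $\|\hat x_{\rm prev}-x\|^2\le6b(m)\|x\|$, and hence $\|\hat x_{\rm prev}\|\ge\|x\|/2$. These two inequalities bound the two terms.

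The sum of $m\,b(m)$ over step 1 is $O(Tb)$. Averaging over all probes gives
$$1-e^*\cdot\bar a=O(b/\|x\|).\tag{7}$$

### C.4 Feasibility

Use the input norm $8\max\{\|x'\|/s,\ |z'|/s^2\}$ and the Euclidean output norm. On the complex unit ball around $\omega$, the radicand of $f$ is within $s^2/2$ of $s^2$. So $f$ is holomorphic there, with $\|f\|\le3$.

Given step 1, the pairs $(\hat x,\hat z)$ are independent with mean $\omega$, and $V\le\mathrm{poly}$. By (6), Lemma 5 applies with $\delta=O(\sqrt{b/s})$. This is at most $1/50$ for large $C_3$, because $b/s\le1/C_3$.

For the pair $\omega_1$, let $\hat s^2=\|\hat x\|^2+\hat z+c^2\in[s^2/2,3s^2/2]$. The last bound in (6) gives $\|\hat x\|\le\hat s+O(b)$. By the second-order claim of Lemma 5, for large $C_3$,
$$\|F\|\le\frac{\hat s+O(b)}{\hat s+c}+O(b/s)\le1-\frac c{4s}.\tag{8}$$

We need $\|F-\nu\bar a\|\le1-\nu$. If $\|F\|\le1/2$, this follows from $\nu\le1/4$.

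Otherwise, $\|F-f(\omega)\|=O(\sqrt{b/s})$ implies $\|f(\omega)\|\ge1/4$ for large $C_3$, and so $\|x\|\ge s/4$. Since $f(\omega)$ is a positive multiple of $x$, the direction $e'=F/\|F\|$ satisfies $\|e'-e^*\|^2=O(b/s)$. By (7),
$$1-e'\cdot\bar a=\tfrac12\big(\|e'-\bar a\|^2+1-\|\bar a\|^2\big)\le\|e'-e^*\|^2+2(1-e^*\cdot\bar a)=O(b/s).$$
Hence $\|F-\nu\bar a\|^2\le(\|F\|-\nu)^2+O(b/s)$. On the other hand, (8) gives
$$(1-\nu)^2-(\|F\|-\nu)^2\ge1-\|F\|\ge\frac{C_3b}{4s}.$$
So the action is feasible for large $C_3$, and the $N$ actions sum to exactly $NF$. The last claim of Lemma 5 now proves Lemma 7, as in Appendix B.3. ∎

## Appendix D. Concave Bayes Reward

We first show that a small smooth function has small derivatives.

**Lemma 8.** *Let $M\ge1$, and let $\mathcal D$ be a convex set of diameter at most $M$ that contains a ball of radius $1/M$ in its affine hull. If $|g|\le\zeta\le1$ and $\|D^4g\|\le M$ on $\mathcal D$, then $\|D^3g\|=O(M^3\zeta^{1/4})$ on $\mathcal D$.*

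*Proof.* Fix $y\in\mathcal D$, a unit direction $u$ and $t\in(0,1]$. The set $y+t(\mathcal D-y)\subseteq\mathcal D$ contains a segment of length $t/M$ in direction $u$. A third finite difference shows that $|D^3g[u,u,u]|\le8\zeta(3M/t)^3$ at some point of this segment. Moving to $y$ adds at most $tM^2$. Take $t=\zeta^{1/4}$ and polarize. ∎

**Concavity in Theorems 1 and 2.** Let $A(\theta,w)$ be the expected sum of the first $N$ actions of $\pi_w$. Let
$$A^\circ(\theta,w)=\sum_kp_kA_k^\circ(\theta,X_k/p_k),\qquad E=A-A^\circ.$$
By Lemmas 6 and 7, $E$ is negligible, uniformly on $\Theta\times\mathcal W$. The function $\theta\cdot A^\circ$ is a sum of perspectives of concave functions, and so it is concave in $w$.

The derivatives of $A^\circ$ up to order four are at most $\mathrm{poly}$, since $\beta$, $k$, $1/c$ and $1/p_k$ are.

The same holds for $A$. The seed $\xi$ consists of $k$, $\sigma$, and either the slots or at most $n$ Gaussian vectors. The actions are fixed functions of the seed, past rewards, and randomness whose law is free of $(\theta,w)$. So $(\theta,w)$ enters only through the product of $\varphi_w(\xi)$ and the reward likelihoods. This product has polynomially many factors. Each factor has derivatives up to order four with $L^1$ norm at most $\mathrm{poly}$, because $p_k\ge1/\mathrm{poly}$ and $\Sigma\succeq I/(2d)$. The product rule, with integration backward in time, gives the bound.

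The set $\Theta\times\mathcal W$ has diameter at most $\mathrm{poly}$ and contains a relative ball of radius $1/\mathrm{poly}$. For $\mathcal W$, center this ball at uniform $p$, with $v$ uniform or $\Sigma=3I/(4d)$. Lemma 8, applied to each coordinate, gives
$$\|D^3E\|\le\mathrm{poly}\cdot e^{-\Lambda/8}.$$

Next we define a reference instance $\theta_0$ with $E(\theta_0,\cdot)\equiv0$ and $\theta_0\cdot E\equiv0$.

- In the multi-armed bandit, let every coordinate of $\theta_0$ be the average of the coordinates of $\theta$. At $\theta_0$, symmetry gives each slot $N/k$ expected pulls, as does the target. The entries of $E$ always sum to zero.
- In the linear bandit, let $\theta_0=0$, where the target vanishes. At this instance, negating all Gaussian vectors and the initial direction preserves their law and negates every action. So $A$ vanishes too.

We integrate $D^3E$ along the segment from $\theta_0$ to $\theta$ and use $\theta\cdot E=(\theta-\theta_0)\cdot E$. This gives
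$$\|\nabla_w^2(\theta\cdot E)\|\le\mathrm{poly}\cdot e^{-\Lambda/8}\,\|\theta-\theta_0\|^2.$$

The last three rounds have expected reward $r_0(\theta)+h(w)\kappa(\theta)$, where $r_0$ does not depend on $w$. Let $\Phi$ be the standard normal distribution function. In the linear bandit, $\kappa=\frac1d\sum_i\theta_i(2\Phi(\theta_i)-1)$. In the multi-armed bandit, let $\Delta=\theta_i-\theta_j$. Then $\kappa=\frac12\mathbb E[\Delta(2\Phi(\Delta/\sqrt2)-1)]$ for Gaussian rewards and $\kappa=\frac12\mathbb E\Delta^2$ for Bernoulli rewards. In every case, $\kappa\ge\|\theta-\theta_0\|^2/(2d)$. Since $\nabla^2h=-I/(2d)$,
$$\nabla_w^2\,r(\theta;\pi_w)\preceq\Big(\mathrm{poly}\cdot e^{-\Lambda/8}-\frac1{4d^2}\Big)\|\theta-\theta_0\|^2\,I.$$
The polynomial does not depend on $C_0$. We now choose $C_0$ so that the bracket is negative. Then the reward is concave for every $\theta\in\Theta$, and hence for every prior.

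**Regret in Theorems 1 and 2.** For a chosen budget $k$, set all other $p_{k'}$ to their minimum. The other budgets, the error $E$ and the last three rounds cost $O(1)$ regret in total.

Given a subset $S$, let $k$ be the least power of two with $k\ge2|S|\log n$. Let $v$ be the equal mixture of the uniform distributions on $S$ and $[d]$. The best arm of $S$ occupies a slot with probability at least $1-1/n$. Lemma 6 gives the bound.

Given a subspace $U$, let $k$ be the least power of two with $k\ge1+\dim U$. Let $\Sigma=\Pi_U+(I-\Pi_U)/(2d)\in\mathcal V_k$. Then $\|\theta\|_\Sigma\ge\|\Pi_U\theta\|$. Lemma 7 gives the bound.

If the chosen $k$ is not in $\mathcal K$, then $\beta<1$ or $c>1$. The $\tilde O$ term is then at least $2n$, and the bound is trivial. ∎

**Proof of Theorem 3.** Gradients are taken in the affine hull of $\mathcal W$. The score-function identity gives $\mathbb E\hat g=\nabla_wr(\mathcal P;\pi_w)$. The lower bounds on $p_k$, $v_i$, $\Sigma$ and the probabilities of $\sigma$ give $\mathbb E\|\hat g\|^2\le G^2$, for some $G\le\mathrm{poly}$ that does not depend on the prior.

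Let $w^*$ be a maximizer, $D$ the diameter of $\mathcal W$, and $\alpha$ the learning rate. By concavity and because projection is nonexpansive,
$$\mathbb E\|w_{l+1}-w^*\|^2\le\mathbb E\|w_l-w^*\|^2-2\alpha\,\mathbb E\big[r(\mathcal P;\pi_{w^*})-r(\mathcal P;\pi_{w_l})\big]+\alpha^2G^2.$$
Sum over $l$, take $\alpha=D/(G\sqrt L)$, and apply Jensen's inequality to $\bar w$. The expected suboptimality is at most $DG/\sqrt L$. ∎

## Appendix E. Log-Concave Priors

We use three facts about a log-concave random vector $X$.

1. If $X\in\mathbb R^m$ has nonsingular covariance $Q$, then its density is at most $C^m/\sqrt{\det Q}$. This is the slicing theorem of Klartag and Lehec (2025), in its equivalent form for densities (Brazitikos et al., 2014).
2. For any seminorm $g$ and $t>0$, we have $\mathbb P\big(g(X)>t\sqrt{\mathbb Eg(X)^2}\big)\le2e^{-t/C}$ (Borell, 1974).
3. If $X\not\equiv0$, then $\mathbb P\big(\|X\|\le t\sqrt{\mathbb E\|X\|^2}\big)\le Ct$ for $t>0$ (Latała, 1999, with Borell's comparison of moments and the median).

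Let $\bar\theta=\mathbb E\theta$ and $\lambda^*=s_0/\sqrt n$, so that $\Psi=(n/s_0)\sum_j\min\{\lambda_j,\lambda^*\}$. We work in the eigenbasis of the covariance.

### E.1 Upper Bound

Let $U$ be spanned by $\bar\theta$ and the eigenvectors with $\lambda_j>\lambda^*$. Let $\theta^\perp=\theta-\Pi_U\theta$ and $\tau=\mathbb E\|\theta^\perp\|^2$. Then $\sqrt n\dim U\le\sqrt n+\Psi$ and $n\tau/s_0\le\Psi$. Also
$$\|\theta\|-\|\Pi_U\theta\|\le\min\{\|\theta\|,\ \|\theta^\perp\|^2/\|\theta\|\}.$$
By fact 2, $\|\theta^\perp\|^2\le C\tau\log^2n$ with probability at least $1-1/n$. Instances with $\|\theta\|\le s_0/n$ contribute at most $1/n$ to the expectation. By fact 3, $\mathbb E[\|\theta\|^{-1};\ \|\theta\|>s_0/n]=O(\log n/s_0)$. Therefore
$$n\,\mathbb E\big[\|\theta\|-\|\Pi_U\theta\|\big]=O(1+\Psi\log^3n),$$
and Theorem 2 gives the first claim of Theorem 4.

### E.2 Lower Bound

The idea is that a policy with low regret locates $\theta$ near a line segment, but gathers too little information to do so.

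Let $m$ maximize $m\min\{\lambda_m,\lambda^*\}$. Put $\lambda=\min\{\lambda_m,\lambda^*\}$ and $\ell=1+\log d$. Maximality gives $\lambda_j\le m\lambda/j$ for $j>m$, and
$$\Psi\le\ell\,nm\lambda/s_0.$$
If $nm\lambda/s_0\le(2+\log(nd))\sqrt n$, we are done. Otherwise $m\ge2+\log(nd)$. Moreover, $m\lambda\ge s_0/\sqrt n$ and $s_0^2\ge m\lambda$, so $m\lambda\ge1/n$.

It suffices to show that, for a small absolute constant $\epsilon\in(0,1)$, no policy has Bayes regret at most
$$R_0=\frac{\epsilon\,nm\lambda}{s_0\ell}.$$
Suppose that one does. Let $e^*=\theta/\|\theta\|$. The realized regret satisfies
$$Z=\sum_t(\|\theta\|-\theta\cdot a_t)\ge\frac{\|\theta\|}2\sum_t\|a_t-e^*\|^2.\tag{9}$$
Let $\Gamma=\operatorname{diag}(\max\{\lambda_j,\ell\lambda\})$. Then $\mathbb E\|\theta-\bar\theta\|^2_{\Gamma^{-1}}\le2m$. By Markov's inequality and fact 3, the event
$$\mathcal G=\big\{Z\le8R_0,\quad s_0/C\le\|\theta\|\le3s_0,\quad\|\theta-\bar\theta\|_{\Gamma^{-1}}^2\le16m\big\}$$
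has probability at least $1/2$.

*Information.* Let $P_\theta$ be the law of the history in instance $\theta$. Let $Q$ be the mixture of these laws over $\mathcal N(\bar\theta,\Gamma)$, and let $V=\sum_ta_ta_t^\top$. The ratio $dP_\theta/dQ$ is the Gaussian posterior density at $\theta$ divided by the Gaussian prior density. Bounding the former by its peak gives
$$\frac{dP_\theta}{dQ}\le\det(I+\Gamma V)^{1/2}\exp\big(\tfrac12\|\theta-\bar\theta\|^2_{\Gamma^{-1}}\big).$$
We have $V\preceq2n\,e^*e^{*\top}+2V'$, where $V'=\sum_t(a_t-e^*)(a_t-e^*)^\top$. On $\mathcal G$, (9) and $\lambda\le\lambda^*$ give $\ell\lambda\operatorname{tr}V'\le C\epsilon\,nm\lambda^2/s_0^2\le Cm$. Since $\Gamma\succeq\ell\lambda I$,
$$\det(I+\Gamma V)\le\det\Big(\frac\Gamma{\ell\lambda}\Big)\det(I+\ell\lambda V)\le(1+2n\ell)\,e^{Cm}\prod_{j\le m}\frac{\lambda_j}\lambda.$$
So on $\mathcal G$, the likelihood ratio is at most $B=\sqrt{3n\ell}\;C^m\prod_{j\le m}(\lambda_j/\lambda)^{1/2}$.

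*Localization.* Let $\bar a$ be the average of all $n$ actions. On $\mathcal G$, (9) gives
$$\big\|\theta-\|\theta\|\bar a\big\|^2\le2\|\theta\|Z/n\le48\epsilon m\lambda=:\rho^2.$$
Thus $\theta$ is within $\rho$ of the segment $[0,\bar a]$, which is determined by the history. For a fixed segment, the projection of this neighborhood on the first $m$ coordinates is covered by $2+1/\rho$ balls of radius $2\rho$. Each ball has volume at most $(C\epsilon\lambda)^{m/2}$. The marginal of $\mathcal P$ on these coordinates is log-concave. By fact 1, the neighborhood has prior probability at most
$$B'=\big(2+\sqrt{n/\epsilon}\big)(C\epsilon)^{m/2}\prod_{j\le m}(\lambda/\lambda_j)^{1/2}.$$

Under $\mathcal P\otimes Q$, the history is independent of $\theta$. A change of measure gives
$$\tfrac12\le\mathbb P(\mathcal G)\le BB'\le\sqrt{3n\ell}\,\big(2+\sqrt{n/\epsilon}\big)(C\epsilon)^{m/2}.$$
Since $m\ge2+\log(nd)$, this is false for a small absolute constant $\epsilon$. Hence $R^*(\mathcal P)\ge R_0\ge\epsilon\Psi/\ell^2$, which proves the second claim of Theorem 4. The last claim follows from Theorem 3 with $\varepsilon=1$. ∎
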